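\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The squared symmetric FastICA estimator\\ with many Gaussian components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known limit theorem for squared symmetric FastICA concerns some sequence of roots of the estimating equations, in fixed dimension and with at most one Gaussian source. We remove these three restrictions. Suppose that an unknown number $k$ of the $p$ sources are signals and the others are Gaussian. Under an identification condition, the signal rows of every global maximizer have the classical linear expansion, with a remainder of Frobenius norm $o_P(\sqrt{kp/n})$. For nonlinearities such as \emph{tanh} and sources with all moments, this holds for every $k$ if $p\le n^{2/3-\delta}$, and for all $p=o(n)$ if the signals form a positive fraction of the sources. After the terms of the objective function are thresholded, it holds for every $k$ and all $p=o(n)$, a range that cannot be enlarged. For fixed $p$ we also find the limiting distribution of symmetric FastICA. For given signals, it is strictly less efficient than the squared version once there are enough Gaussian sources.
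\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be a random sample from the independent component model
\[
x=\mu+\Omega z,
\]
where $\Omega$ is a nonsingular $p\times p$ matrix and $z_1,\dots,z_p$ are independent with mean zero and unit variance. We call $z_1,\dots,z_k$ the signals and assume that the other $q=p-k$ components form a Gaussian noise vector $w$. The number $k\in\{1,\dots,p\}$ is unknown. The noise can be rotated without changing its law, so the target is the $k$ signal rows of $\Omega^{-1}$.

Symmetric FastICA~\cite{Hyv} whitens the data and then seeks the rotation that maximizes the sum of the absolute values of $p$ non-Gaussianity indices. Squared symmetric FastICA~\cite{VNO15,MNOTV} uses the sum of their squares. Miettinen, Nordhausen, Oja, Taskinen and Virta~\cite[Theorem~1]{MNOTV} showed that its estimating equations have a sequence of solutions with an explicit linear expansion, provided that $p$ is fixed and at most one component is Gaussian. For the symmetric estimator see also~\cite{Wei}.

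Several Gaussian components are allowed by Virta, Nordhausen and Oja~\cite{VNO16}, who use squared third and fourth cumulants, and by Risk, Matteson and Ruppert~\cite{RMR}, who use a likelihood. Their limiting distributions are for fixed $p$ and for estimators with exactly $k$ rows, so $k$ must be known. Growing dimension is studied by Auddy and Yuan~\cite{AY}. They attain the minimax rate $\sqrt{p/n}$ per row when $n\gtrsim p$, and give normal approximations for a computationally tractable estimator when $n\gg p^2$. They assume more than eight moments, and nonzero excess kurtosis for all but at most one component.

We prove that the expansion of~\cite{MNOTV} holds for the signal rows of every global maximizer, with many Gaussian components and in dimensions far above $\sqrt n$. The difficulty is that the $q$ noise rows have no population value. They are fitted to sampling fluctuations, and they act on the signal rows through the orthogonality constraint.

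Section~\ref{sec:est} gives the estimators and the assumptions, Section~\ref{sec:asy} the limit theorems, and Section~\ref{sec:eff} their consequences for efficiency. All proofs are in the Appendix.

\section{FastICA estimators}\label{sec:est}

By affine equivariance we take $\mu=0$ and $\Omega=I$. Unless stated otherwise, $p\ge2$, $k$ and the signal distributions may depend on $n$. The positive constants $c,C$ do not, but they may change between occurrences. We write $P_n$ for the sample average, $\bar z=P_nz$, and $\hat S=P_n(z-\bar z)(z-\bar z)^T$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The matrix $A_{[k]}$ consists of the first $k$ rows of $A$, and $N$ is a standard normal variable.

\subsection{Symmetric and squared symmetric approaches}

Fix a function $G$ with $\E G(N)=0$, let $g=G'$, and put
\[
h(\gamma)=\E G(\gamma^Tz),\qquad \hat h(\gamma)=P_nG(\gamma^T(z-\bar z)).
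\]
\begin{definition}
A squared symmetric FastICA estimate $\hat\Gamma^{s2}$ is any measurable maximizer of $\sum_{j=1}^p\hat h(\gamma_j)^2$ over the matrices $\Gamma=(\gamma_1,\dots,\gamma_p)^T$ with $\Gamma\hat S\Gamma^T=I$. A symmetric estimate $\hat\Gamma^s$ maximizes $\sum_{j=1}^p|\hat h(\gamma_j)|$ over the same set.
\end{definition}

\subsection{Thresholded approach}

The following variant gives no weight to rows with a small index.
\begin{definition}
Let $\tau\to0$ and $\tau/\sqrt{p/n}\to\infty$, for instance $\tau=(p/n)^{1/4}$ when $p=o(n)$. A thresholded estimate $\hat\Gamma^{\tau}$ is any measurable maximizer of $\sum_{j=1}^p\max\{\hat h(\gamma_j)^2,\tau^2\}$ subject to $\Gamma\hat S\Gamma^T=I$.
\end{definition}
None of the three estimators uses $k$.

\subsection{Function $G$}

We assume that $G$ is three times continuously differentiable and that
\begin{itemize}
\item[(B1)] one of the following holds:
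\begin{itemize}
\item[(a)] $g'$ and $g''$ are bounded, and $\max_j\E|z_j|^r\le C$ for some $r>4$;
\item[(b)] $p$, $k$ and the law of $z$ are fixed, and for some $m\ge0$ we have $|g''(x)|\le C(1+|x|^m)$ and $\E|z|^{2m+4}<\infty$.
\end{itemize}
\end{itemize}
Case (a) covers \emph{tanh}, $g(x)=\tanh x$, and \emph{gaus}, $g(x)=xe^{-x^2/2}$. Case (b) covers these and \emph{skew}, $g(x)=x^2$, with four moments, and \emph{pow3}, $g(x)=x^3$, with six. Write
\begin{gather*}
\nu_j=\E G(z_j),\quad \mu_j=\E g(z_j),\quad \lambda_j=\E[g(z_j)z_j],\quad \delta_j=\E g'(z_j),\\
\kappa_j=\lambda_j-\delta_j,\qquad b_j=\nu_j\kappa_j .
\end{gather*}
For a Gaussian component, $\nu_j=\kappa_j=b_j=0$.

A global maximizer can be consistent only if the population objective identifies the signals, and this fails for some $G$ and $z$~\cite[Section II-E]{MNOTV}. Let $\mathcal P$ be the group of permutation matrices, with sign changes included if $G$ is even or odd. For an orthogonal $U=(u_1,\dots,u_p)^T$ let $d(U)=\min_{P\in\mathcal P}\|(PU-I)_{[k]}\|_F$. Our identification condition is
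\begin{itemize}
\item[(B2)] $\sum_{j\le p}h(u_j)^2\le\sum_{j\le k}\nu_j^2-c\,d(U)^2$ for all orthogonal $U$.
\end{itemize}
Its local counterpart is
\begin{equation}\label{local}
b_j+b_l\ge c\qquad\text{for all } j\le k,\ l\ne j .
\end{equation}
With $k=p$, the nondegeneracy assumption of~\cite{MNOTV} implies~\eqref{local}. A convenient sufficient condition for (B2) is
\begin{itemize}
\item[(B3)] $G$ is even or odd, $|\nu_j|\ge c$ for $j\le k$, and for all unit vectors $y\in\mathbb R^p$
\[
|h(y)|\le\sum_{j\le k}|\nu_j|y_j^2-c\sum_{j\le k}y_j^2(1-y_j^2).
\]
\end{itemize}

\begin{lemma}\label{lem:id}
Assume (B1). Then (B3) implies (B2), and (B2) implies~\eqref{local}. Conversely, \eqref{local} implies the inequality in (B2) for $d(U)\le c_0$, with a constant $c_0>0$. Condition (B3) holds, with $c$ independent of $k$ and $q$, in these two cases:
\begin{itemize}
\item[(i)] \emph{pow3} or \emph{skew}, if $\min_{j\le k}|\nu_j|$ is bounded away from zero;
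\item[(ii)] \emph{tanh} or \emph{gaus}, if the signal laws come from a fixed finite set of non-Gaussian scale mixtures of centered normals, such as Laplace, logistic and $t$ laws.
\end{itemize}
\end{lemma}
Condition (B3) is a quantitative form of the subadditivity of projection indices used by Huber~\cite{Huber}. The concavity idea behind (ii) is also known, see~\cite{Palmer}.

\section{Asymptotic properties of the estimators}\label{sec:asy}

Let $\psi_j(x)=g(x)-\mu_j-\lambda_jx$ and $\omega_j=\E\psi_j(z_j)^2$, and let $\omega_0$ be the value of $\omega_j$ for a Gaussian component. For $l\ne j$ put $\xi_{jl}=P_n[\psi_j(z_j)z_l]$. Define the $k\times p$ matrix $L$ by
\begin{equation}\label{L}
L_{jj}=-\tfrac12(\hat S_{jj}-1),\qquad
L_{jl}=\frac{\nu_j\xi_{jl}-\nu_l\xi_{lj}-b_l\hat S_{jl}}{b_j+b_l},\quad l\ne j .
\end{equation}
Up to negligible terms, this is the linear term of~\cite[Theorem 1(iii)]{MNOTV}. For $l>k$ it reduces to $\xi_{jl}/\kappa_j$.

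\begin{theorem}\label{thm:main}
Assume (B1), (B2) and $p=o(n)$. There are random $P\in\mathcal P$ such that
\begin{equation}\label{main}
\big\|(P\hat\Gamma-I)_{[k]}-L\big\|_F=o_P\big(\sqrt{kp/n}\big)
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $\hat\Gamma=\hat\Gamma^{s2}$ and $pq=o(kn)$;
\item[(ii)] $\hat\Gamma=\hat\Gamma^{s2}$, (B1a) holds, and $qp^2=O(n^a)$ for some $a<2-8/r$;
\item[(iii)] $\hat\Gamma=\hat\Gamma^\tau$ and $\min_{j\le k}|\nu_j|\ge c$.
\end{itemize}
If $kp=O(n)$ and (B2) is weakened to~\eqref{local}, the same conclusions hold for a suitable sequence of local maximizers.
\end{theorem}

Part (i) covers every fixed $p$, and every $p=o(n)$ with $q=O(k)$. For bounded $k$ it stops at $p=o(\sqrt n)$. Part (ii) passes this point: with enough moments it allows $p\le n^{2/3-\delta}$ for any $\delta>0$, whatever $k$ is. The condition on $\nu_j$ in (iii) follows from (B2) if $q\ge1$.

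For fixed $p=k$, the last statement of the theorem recovers~\cite[Theorem 1(iii)]{MNOTV} under our smoothness and moment condition (B1). From now on $P$ is absorbed into $\hat\Gamma$. The central limit theorem gives the following.

\begin{corollary}\label{cor:fixed}
Under (B1b) and (B2), for any $q\ge0$, $\sqrt n(\hat\Gamma^{s2}-I)_{[k]}$ is asymptotically normal with mean zero. The asymptotic variance of entry $(j,j)$ is $(\E z_j^4-1)/4$, and that of entry $(j,l)$, $l\neq j$, is
\begin{equation}\label{asv}
ASV_{jl}=\frac{\nu_j^2\omega_j+\nu_l^2\omega_l+b_l^2}{(b_j+b_l)^2}.
\end{equation}
For $l>k$ this equals $\omega_j/\kappa_j^2$.
\end{corollary}

The condition $p=o(n)$ cannot be dropped for any estimator based on whitening.

\begin{proposition}\label{prop:sharp}
Assume (B1a), let $k=1$, and let $z_1$ have a fixed law with $b_1>0$ and $\omega_1>0$. If $p/n\to\varrho\in(0,1)$, then no $\hat\Gamma$ with $\hat\Gamma\hat S\hat\Gamma^T=I$ satisfies~\eqref{main}.
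\end{proposition}

In symmetric FastICA the noise rows keep weights $\pm1$, and they contribute to the first-order error.

\begin{theorem}\label{thm:sym}
Assume (B1b), (B3) and $q\ge1$. Then $\sqrt n(\hat\Gamma^s-I)_{[k]}$ is asymptotically normal with mean zero, after a suitable ordering and choice of signs of the rows. Up to $o_P(n^{-1/2})$, the entries of $\hat\Gamma^s-I$ with $j,l\le k$ are given by~\eqref{L} with each $\nu_j$, also in $b_j$, replaced by its sign. For $j\le k<l$ the asymptotic variance is $(\omega_j+\omega_0)/\kappa_j^2$.
\end{theorem}

\section{Efficiency comparisons}\label{sec:eff}

\subsection{Performance index}

The contamination of the estimated signals by the other sources is measured by
\[
\mathcal I(\hat\Gamma)=n\sum_{j\le k}\sum_{l\ne j}\hat\gamma_{jl}^2 .
\]
For fixed $p$, the mean of its limiting distribution is the sum of the corresponding asymptotic variances. In growing dimension the index concentrates at that sum.

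\begin{corollary}\label{cor:grow}
Let $p\to\infty$ in any case of Theorem~\ref{thm:main}. Then
\[
\mathcal I(\hat\Gamma)=\sum_{j\le k}\sum_{l\ne j}ASV_{jl}+o_P(kp).
\]
If moreover $k$ and the signal laws are fixed and the maximizer is selected affine equivariantly, then $\sqrt n\,\hat\gamma_{jl}\to_d N(0,\omega_j/\kappa_j^2)$ for $j\le k<l$.
\end{corollary}

\subsection{Asymptotic efficiency}

For the cumulant nonlinearities, the variances~\eqref{asv} are those found in~\cite[Theorem 5.2]{VNO16} for the estimator that is told $k$. Thus not knowing $k$ has no first-order cost for squared symmetric FastICA.

The symmetric estimator pays an extra $\omega_0/\kappa_j^2$ for each pair of a signal and a noise component. For $q=1$ this loss was observed in~\cite{MNOTV}. In the setting of Theorem~\ref{thm:sym}, the limiting mean of $\mathcal I(\hat\Gamma^s)$ minus that of $\mathcal I(\hat\Gamma^{s2})$ is
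\[
q\,\omega_0\sum_{j\le k}\kappa_j^{-2}+B,
\]
where $B$ depends only on $G$ and the signal laws. Since $G$ is not quadratic, $\omega_0>0$. Hence the squared version is strictly more efficient for all large $q$. If the signals are identically distributed, then $B=0$ and this holds for all $q\ge1$.

\section{Conclusions}

The classical variance formulas of squared symmetric FastICA describe its global maximizers even when most components are Gaussian, their number is unknown, and the dimension grows. For the thresholded estimator the range $p=o(n)$ is sharp. For the unmodified estimator we do not know whether the exponent $2/3$ can be raised when there are few signals. The results in growing dimension do not cover \emph{pow3} and \emph{skew}. All results concern maximizers, and we make no claim about the convergence of the fixed-point algorithm.

\section*{Appendix}

Put $\eps=\sqrt{p/n}$. All $O_P$ and $o_P$ factors below are uniform in the row indices and in the orthogonal matrices involved. We restrict without comment to events whose probability tends to one.

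Subtracting $x\E g(N)+(x^2-1)\E g'(N)/2$ from $G(x)$ does not change the objective functions, $h$ on the unit sphere, or $\nu_j,\kappa_j,\psi_j$. We may therefore assume that
\[
\E g(N)=\E g'(N)=\E[Ng(N)]=0 .
\]
By (B1), $h$ and its first three derivatives, as multilinear forms, are bounded by $C$ on $|\gamma|\le2$. Call a unit vector $v$ a \emph{noise direction} if its first $k$ coordinates vanish. With $e_j$ the coordinate vectors, independence gives
\begin{equation}\label{pop}
\begin{gathered}
\nabla h(e_j)=\lambda_je_j,\qquad \nabla^2h(e_j)e_l=\delta_je_l\quad(l\ne j),\\
h(v)=0,\qquad\nabla h(v)=0,\qquad \nabla^2h(v)=\E[N^2g'(N)]\,vv^T .
\end{gathered}
\end{equation}

Matrices are partitioned into blocks of sizes $k$ and $q$. For an orthogonal $U$, let $V$ be an orthogonal polar factor of $U_{22}$, and let $U_0=\diag(I_k,V)$. The last $q$ rows of $U_0$ are noise directions $v_l$, $l>k$. Let $t_j$ be the length of row $j$ of $U-U_0$, and let $d^2=\sum_{j\le k}t_j^2$. The singular values $\sigma_i\le1$ of $U_{22}$ satisfy $\sum(1-\sigma_i^2)=\|U_{21}\|_F^2=\|U_{12}\|_F^2\le d^2$. Since $\|U_{22}-V\|_F^2=\sum(1-\sigma_i)^2$,
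\begin{equation}\label{geom}
\|U_{21}\|_F\le d,\qquad \|U_{22}-V\|_F\le\min(d,d^2),\qquad \sum_{j\le p}t_j^2\le3d^2 .
\end{equation}

\medskip\noindent{\bf Proof of Lemma~\ref{lem:id}}

Assume (B3). With sums over $j\le k$, put $A=\sum y_j^2$, $x=\sum|\nu_j|y_j^2\ge cA$ and $\pi(y)=\sum y_j^2(1-y_j^2)\le A$. By the Cauchy--Schwarz inequality,
\[
h(y)^2\le x^2-cx\pi(y)\le A\sum\nu_j^2y_j^2-c^2A\pi(y)\le\sum\nu_j^2y_j^2-c^2\pi(y).
\]
Summing over the rows of $U$ gives (B2), because
\begin{equation}\label{pi}
\sum_{l\le p}\pi(u_l)\ge\sum_{j\le k}\big(1-\max_lU_{lj}^2\big)\ge d(U)^2/4 .
\end{equation}
For the last step, the columns $j\le k$ with $\max_lU_{lj}^2>1/2$ attain their maxima in distinct rows. Match them to those rows, and match the other columns to unused rows. With suitable signs, each squared distance to $e_j$ is at most $4(1-\max_lU_{lj}^2)$.

Next, \eqref{pop} and $U_{jj}-1=-t_j^2/2$ give $h(u_j)=\nu_j-\kappa_jt_j^2/2+O(t_j^3)$ for $j\le k$. Also $h(u_l)=O(t_l^2)$ for $l>k$. Hence, for $d\le1$,
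\[
\sum_{j\le p}h(u_j)^2=\sum_{j\le k}\nu_j^2-\sum_{j\le k}b_jt_j^2+O(d^3).
\]
Small rotations in the $(j,l)$ plane show that (B2) implies~\eqref{local}. The converse for small $d$ is clear if $b_j\ge c/2$ for all $j\le k$. Otherwise $q=0$ and only one index, say $1$, has $b_1<c/2$. The first column of $U$ has unit length, so $t_1^2=1-U_{11}^2+t_1^4/4\le\sum_{l>1}t_l^2+d^4/4$. Thus
\[
\sum_jb_jt_j^2\ge\frac c2\sum_{l>1}t_l^2-O(d^4)\ge\frac c4d^2-O(d^4).
\]

In case (i), additivity of cumulants gives $|h(y)|\le\sum|\nu_j||y_j|^3$, and $|y_j|^3\le y_j^2-y_j^2(1-y_j^2)/2$.

In case (ii), write $z_j=\sqrt{X_j}N_j$ with independent factors, standard normal $N_j$ and $\E X_j=1$. Here $X_j$ is nonconstant exactly for $j\le k$. The function $G(\sqrt x)$ is strictly concave, so $D(x)=-\E G(\sqrt xN)$ is strictly convex, with $D(1)=0$. Jensen's inequality gives $|\nu_j|=\E D(X_j)>0$ for $j\le k$, and
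\[
|h(y)|=\E D\Big(\sum_jy_j^2X_j\Big)\le\sum_{j,l}y_j^2y_l^2\,\E D\Big(\frac{X_j+X_l}2\Big).
\]
The last expectation is at most $(|\nu_j|+|\nu_l|)/2$. If $j\le k$ and $l\neq j$, the inequality is strict, and the gap is at least $c$ because only finitely many laws occur. This gives (B3). \hfill$\square$

\medskip
Theorem~\ref{thm:main} needs three more lemmas. The $C^2$ norm of a function on a ball is the supremum of its absolute value and of the norms of its gradient and Hessian.

\begin{lemma}\label{lem:emp}
Assume (B1) and $\eps\to0$. Let $\Xi=(\xi_{jl})$, with zero diagonal.
\begin{itemize}
\item[(i)] $|\bar z|$, $\|\hat S-I\|$ and $\|\Xi\|$ are $O_P(\eps)$.
\item[(ii)] The $C^2$ norm of $\hat h-h$ on $|\gamma|\le2$ is $o_P(1)$. It is $O_P(\eps\log n)$ if (B1a) holds and all components are Gaussian.
\item[(iii)] $|\hat h(v)|+|\nabla\hat h(v)|=O_P(\eps)$, uniformly over noise directions $v$.
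\end{itemize}
\end{lemma}

\begin{proof}
Under (B1b), part (i) follows from the central limit theorem, and (ii) from the uniform law of large numbers with the location as an extra parameter. For (iii), the functions $G(v^Tz)$ and $g(v^Tz)z$ are centered and Lipschitz in $v$ with a square-integrable constant, so they form Donsker classes. Replacing $z$ by $z-\bar z$ changes their averages by $O_P(|\bar z|)$. Now assume (B1a).

(i) We use~\cite[Theorem 1.1]{Ver}: if $A$ has independent centered entries with bounded $r$th moments, $r>4$, and $B$ is fixed, then $\E\|BA\|\le C\|B\|(\sqrt{n_1}+\sqrt{n_2})$, where $BA$ is $n_1\times n_2$. Let $Z=(z_{ij})$ and $\Psi=(\psi_j(z_{ij}))$. For a set $J$ of columns, $\Psi_J$ and $Z_{J^c}$ are independent, so
\[
\E\|\Psi_J^TZ_{J^c}\|\le C\sqrt p\,\E\|\Psi_J\|\le C\sqrt{np}.
\]
The matrix $\Xi$ is four times the average over all $J$ of its $J\times J^c$ blocks, padded with zeros. Hence $\E\|\Xi\|\le C\eps$. The same argument applies to the off-diagonal part of $P_nzz^T$. The diagonal of $P_nzz^T-I$ and the vector $\bar z$ have mean squared length $O(\eps^2)$.

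(ii) The functions $\hat h$ and $h$ have equal values and gradients at $0$, so it suffices to compare Hessians. By (i) and the bounds on $g'$ and $g''$, omitting $\bar z$ changes the Hessian by $O_P(\eps)$. It remains to bound $(P_n-\E)[g'(\gamma^Tz)(y^Tz)^2]$ over $|\gamma|\le2$ and $|y|=1$.

Let $\chi(x)=\min(x^2,T^2)$ with $T\ge1$. The maps $(a,x)\mapsto g'(a)\chi(x)$ and $\chi$ are $CT^2$-Lipschitz, and the linear functions involved have Rademacher averages $O(\eps)$. By symmetrization and the vector contraction inequality~\cite{Mau}, the suprema of $|(P_n-\E)g'(\gamma^Tz)\chi(y^Tz)|$ and $|(P_n-\E)\chi(y^Tz)|$ are $O_P(T^2\eps)$.

The remainder $(y^Tz)^2-\chi(y^Tz)$ is nonnegative. By (i) and the last bound, its sample mean exceeds its expectation by at most $O_P(T^2\eps)$. That expectation is at most $C/T^2$, so $T=\eps^{-1/4}$ proves the first claim. In the Gaussian case take $T^2=4\log n$, which makes the expectation $O(1/n)$.

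(iii) Again $\bar z$ can be omitted at cost $O_P(\eps)$. We use the chaining bound~\cite[Theorem 3.5]{Dir} in the following form. If a process on a bounded subset of $\mathbb R^{2p}$ satisfies
\[
\Pr\big\{|X_t-X_{t'}|>C|t-t'|(\sqrt{x/n}+x/n)\big\}\le2e^{-x},\qquad x>0,
\]
then $\sup_t|X_t-X_{t_0}|=O_P(\eps+\eps^2)$.

For noise directions $v,y$, the processes $P_nG(v^Tz)$ and $P_n[g(v^Tz)y^Tz]$ are centered. They satisfy the condition by Bernstein's inequality, since $g$ is Lipschitz and $w$ is Gaussian. For unit $y$ supported on the signal coordinates, condition on the signals. Then $P_n[g(v^Tz)y^Tz]$ is centered and has sub-Gaussian increments with parameter $C\|P_nzz^T\|^{1/2}(|v-v'|+|y-y'|)/\sqrt n$, so the bound applies again. At a fixed index each process is $O_P(n^{-1/2})$.
\end{proof}

We record a linearization of the gradient. Suppose that $\max_{j\le k}|\gamma_j-e_j|=O_P(\eps)$, and put $T_j=\nabla\hat h(\gamma_j)-\lambda_j\hat S\gamma_j$. Then
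\begin{equation}\label{lin}
\max_{j\le k}|T_j|=o_P(1),\qquad
\sum_{j\le k}\sum_{l\ne j}\big(T_{jl}-\xi_{jl}+\kappa_j\gamma_{jl}\big)^2=o_P(k\eps^2).
\end{equation}
The first claim follows from Lemma~\ref{lem:emp}. That lemma also gives, in Euclidean norm,
\[
T_j=\{\nabla\hat h(e_j)-\lambda_j\hat Se_j\}+(\nabla^2h(e_j)-\lambda_jI)(\gamma_j-e_j)+o_P(\eps).
\]
Coordinate $l\ne j$ of the second term is $-\kappa_j\gamma_{jl}$. That of the first is $\xi_{jl}+P_n[c_jz_l]$, where
\[
c_j=\psi_j(z_j-\bar z_j)-\psi_j(z_j)-P_n\psi_j(z_j-\bar z_j).
\]
Given the $j$th data column, $P_n[c_jz_l]$ has second moment $P_nc_j^2/n$. We have $\E P_nc_j^2\le C/n$ under (B1a), and $P_nc_j^2=O_P(1/n)$ under (B1b). These terms therefore contribute $O_P(kp/n^2)$ to the sum, and~\eqref{lin} follows.

Let $R$ be the whitening matrix that standardizes the noise first:
\[
R=\begin{pmatrix}R_{11}&-R_{11}\hat S_{12}\hat S_{22}^{-1}\\0&\hat S_{22}^{-1/2}\end{pmatrix},\qquad
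R_{11}=(\hat S_{11}-\hat S_{12}\hat S_{22}^{-1}\hat S_{21})^{-1/2}.
\]
Then $R\hat SR^T=I$ and $\|R-I\|=O_P(\eps)$. The next lemma rotates $R$ so that its signal rows have the required expansion.

\begin{lemma}\label{lem:star}
Assume (B1), \eqref{local} and $\eps\to0$. There is a skew-symmetric $K$ with $K_{22}=0$, $\|K\|=O_P(\eps)$ and $\|K\|_F=O_P(\sqrt k\,\eps)$ such that $\Gamma^*=e^KR$ satisfies
\[
\|(\Gamma^*-I)_{[k]}-L\|_F=O_P(\sqrt k\,\eps^2).
\]
Put $H(u)=\hat h(\Gamma^{*T}u)$ and $\mathcal E=H^2-h^2$. Then $H-h$ and $\mathcal E$ have $C^2$ norm $o_P(1)$ on the unit ball, $|H|+|\nabla H|=O_P(\eps)$ at noise directions, and for all orthogonal $U$
\begin{equation}\label{sig}
\sum_{j\le k}\{\mathcal E(u_j)-\mathcal E(e_j)\}=o_P(1)(d^2+k\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
First, $\|L\|=O_P(\eps)$. Indeed, the numerators in~\eqref{L} form a matrix $A$ with zero diagonal and $\|A\|=O_P(\eps)$. On the block of signals with $b_j\ge c/2$, entrywise division by $b_j+b_l$ is the map $A\mapsto\int_0^\infty e^{-t\,\diag(b)}Ae^{-t\,\diag(b)}dt$, which has norm at most $1/c$. On the noise columns it is left multiplication by a bounded diagonal matrix. At most one row and one column remain, each of length at most $\|A\|/c$.

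Extend $L$ to a $p\times p$ matrix $\tilde L$ with symmetric block $\tilde L_{22}$ and $\tilde L+\tilde L^T=I-\hat S$. This is possible because $L_{jl}+L_{lj}=-\hat S_{jl}$ for distinct $j,l\le k$. Let $K$ be the skew-symmetric part of $I+\tilde L-R$. Then $K_{22}=0$, so $K$ has rank at most $2k$, and the bounds on $K$ follow. Since $R\hat SR^T=I$, the symmetric part of $I+\tilde L-R$ has norm $O_P(\eps^2)$. Hence $\|\Gamma^*-I-\tilde L\|=O_P(\eps^2)$, which gives the first display. The bounds on $H-h$, $\mathcal E$ and $|H|+|\nabla H|$ follow from Lemma~\ref{lem:emp} and $\|\Gamma^*-I\|=O_P(\eps)$.

For~\eqref{sig} it now suffices to bound $\sum_{j\le k}\nabla\mathcal E(e_j)^T(u_j-e_j)$. The diagonal terms contribute $o_P(1)d^2$, as $U_{jj}-1=-t_j^2/2$. For $l\ne j$ we have $\gamma_l^{*T}\hat S\gamma_j^*=0$, and therefore
\[
\tfrac12\partial_l\mathcal E(e_j)=H(e_j)\,\gamma_l^{*T}T_j ,
\]
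with $T_j$ computed at $\gamma_j^*$. Here $H(e_j)=\nu_j+o_P(1)$ and $|(\Gamma^*-I)T_j|=o_P(\eps)$. By~\eqref{lin}, these derivatives equal $Y_{jl}=\nu_j\xi_{jl}-b_jL_{jl}$, up to a matrix of Frobenius norm $o_P(\sqrt k\,\eps)$. That error contributes $o_P(\sqrt k\,\eps)d$.

Set $Y_{jj}=0$. By~\eqref{L}, $Y$ vanishes in the noise columns and its $k\times k$ block is symmetric. The matrix $I_k-(U_{11}+U_{11}^T)/2$, where $U_{11}$ is the signal block of $U$, is positive semidefinite with trace $d^2/2$. So the contribution of $Y$ is at most $\|Y\|d^2=O_P(\eps)d^2$ in absolute value.
\end{proof}

The last lemma is the main step for part (ii). Put $H_0(u)=\hat h(R^Tu)$. For an orthogonal $q\times q$ matrix $V$, with $v_l^T$ the rows of $(0,V)$, define
\[
f_0(V)=\sum_{l>k}H_0(v_l)^2,\qquad \Delta_0(V)=\max f_0-f_0(V),\qquad
M_0(V)=\big(H_0(v_l)\,\partial_jH_0(v_l)\big)_{l>k,\,j\le k}.
\]
The matrix $M_0(V)$ measures how strongly the noise rows are pulled towards the signals. The lemma says that this pull is small whenever $V$ is nearly optimal.

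\begin{lemma}\label{lem:key}
Assume (B1a), $q\ge1$ and $\eps\to0$, and put $\Lambda=\eps^2\sqrt q$. Then
\[
\sup_V\frac{\|M_0(V)\|_F^2}{\Delta_0(V)+k\eps^2}=O_P\big(n^{4/r}\Lambda\log^4n\big).
\]
\end{lemma}

\begin{proof}
Let $Z_1$ and $W$ be the $n\times k$ and $n\times q$ matrices of signal and noise values. In Steps 1 and 2 we replace $Z_1$ by a standard Gaussian matrix $Z_1'$ independent of $W$. This does not change $f_0$ or $\Delta_0$, which depend only on $W$. In the spirit of the cavity method, we then compare the optimal values with and without the $k$ added columns.

In this Gaussian model, $h(u)=\E G(|u|N)$ and its gradient vanish on the unit sphere. So $\varphi=(H_0-h)^2$ has the same values and gradients there as $H_0^2$. Let $\eta$ be $\eps^2$ plus the $C^2$ norm of $\varphi$ on the unit ball. By Lemma~\ref{lem:emp}, $\eta=O_P(\eps^2\log^2n)$.

Whitening identifies $\mathbb R^p$ isometrically with the span $\mathcal V\subset\mathbb R^n$ of the centered data columns, where $\mathbb R^n$ has the inner product $n^{-1}x^Ty$. Under this identification $\varphi$ is the restriction of a fixed function on $\mathbb R^n$, so $\eta$ is determined by $\mathcal V$. For a subspace $\mathcal U\subset\mathcal V$, let $F(\mathcal U)$ be the maximum of the sum of $\varphi$ over an orthonormal basis of $\mathcal U$. If $\mathcal V_0$ is the span of the centered columns of $W$, then $F(\mathcal V_0)=\max f_0$.

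\emph{Step 1: $F(\mathcal V)-F(\mathcal V_0)=O_P(k\eta)$.}
Fix $\mathcal U\subset\mathcal V$ of dimension $p'\ge2$, with optimal basis $y_1,\dots,y_{p'}$. Let $a=\sum a_jy_j$ be a uniform unit vector in $\mathcal U$, with its sign chosen so that $a_{p'}\ge0$. The reflection along $a+y_{p'}$ shows that
\[
y_j'=y_j-\frac{a_j}{1+a_{p'}}(a+y_{p'}),\qquad j<p',
\]
is an orthonormal basis of $\mathcal U\cap a^\perp$. We have $|y_j'-y_j|^2\le2a_j^2$. By the sign symmetry of $a_j$,
\[
\E_a(y_j'-y_j)=-\E_a\Big[\frac{a_j^2}{1+a_{p'}}\Big]y_j ,
\]
which has length at most $1/p'$. The loss of $y_{p'}$, the expected linear Taylor terms, and the quadratic terms each cost at most $\eta$. Thus $\E_aF(\mathcal U\cap a^\perp)\ge F(\mathcal U)-3\eta$.

By Gaussian rotation invariance, given $\mathcal V$, the subspace $\mathcal V_0$ is uniform among those of codimension $k$ in $\mathcal V$. It can be generated by $k$ such steps. Hence $F(\mathcal V)-F(\mathcal V_0)$ has conditional mean at most $3k\eta$. It is nonnegative because $\varphi\ge0$, and Markov's inequality completes the step.

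\emph{Step 2: a large pull would increase $F$.}
Fix $V$, write $M=M_0(V)$, and let
\[
B=t\begin{pmatrix}0&-M^T\\M&0\end{pmatrix}.
\]
Every skew-symmetric $B$ satisfies
\begin{equation}\label{exp}
\|e^B-I\|_F\le\|B\|_F,\qquad \|e^B-I-B\|_F\le\tfrac12\|B\|_F^2 .
\end{equation}
So the last $q$ rows of $e^B\diag(I_k,V)$ equal $(tM,V)$ up to a matrix of Frobenius norm at most $t^2\|M\|_F^2$. The matrix with rows $\nabla\varphi(v_l)^T$ has Frobenius norm at most $\eta\sqrt q$, and its first $k$ columns form $2M$. Taylor's formula and $\varphi\ge0$ give
\[
F(\mathcal V)\ge f_0(V)+2t\|M\|_F^2-2\eta\sqrt q\,t^2\|M\|_F^2 .
\]
Take $t=1/(2\eta\sqrt q)$ and use Step 1. Simultaneously for all $V$,
\begin{equation}\label{gauss}
\|M_0(V)\|_F^2\le2\eta\sqrt q\,\{\Delta_0(V)+O_P(k\eta)\}.
\end{equation}

\emph{Step 3: return to the true signals.}
Let $\Pi$ be the projection onto the orthogonal complement of the constant vector and the columns of $W$. The whitened signal columns are $\Pi Z_1R_{11}$. Hence $M_0(V)=A_VZ_1R_{11}$, where the $q\times n$ matrix $A_V$ depends only on $W$ and $V$. The same formula, with the same $A_V$, holds in the Gaussian model. In both models $\|R_{11}-I_k\|=o_P(1)$. Given $W$, define a seminorm on $n\times k$ matrices by
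\[
\|X\|_W=\sup_V\frac{\|A_VX\|_F}{\sqrt{\Delta_0(V)+k\eps^2}} .
\]
By~\eqref{gauss}, $\|Z_1'\|_W=O_P(\Lambda^{1/2}\log^2n)$. Its conditional median given $W$ exceeds $x$ with probability at most $2\Pr(\|Z_1'\|_W>x)$, so it has the same order. The mean of a seminorm of a centered Gaussian vector is at most a universal multiple of its median~\cite[Section 3.1]{LT}. Thus $\E(\|Z_1'\|_W\mid W)$ has this order too.

The entries of $Z_1$ are centered, mutually independent, and independent of $W$. Symmetrization, the contraction principle, and the comparison of Rademacher with Gaussian averages~\cite[Lemma 6.3 and Section 4.2]{LT} give
\[
\E(\|Z_1\|_W\mid W)\le\sqrt{2\pi}\;\E\max_{i\le n,\,j\le k}|z_{ij}|\;\E(\|Z_1'\|_W\mid W).
\]
The expected maximum is at most $C(nk)^{1/r}\le Cn^{2/r}$. Markov's inequality proves the lemma.
\end{proof}

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}}

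Write $P\hat\Gamma=U\Gamma^*$, where $U$ is orthogonal and $P$ is chosen so that $d=d(U)$. By Lemma~\ref{lem:star} it suffices to show that $d^2=o_P(k\eps^2)$. Define $f,\Delta,M$ from $H$ in the way $f_0,\Delta_0,M_0$ were defined from $H_0$.

In cases (i) and (ii), compare $U$ with $\diag(I_k,V')$, where $V'$ maximizes $f$. This shows that the objective at $U$ exceeds that at $U_0$ by at least $\Delta(V)$. Split $H^2=h^2+\mathcal E$. Apply (B2) to $h^2$, \eqref{sig} to the signal rows, and Taylor's formula with~\eqref{pop} and~\eqref{geom} to the noise rows. We obtain
\begin{equation}\label{basic}
\Delta(V)+cd^2\le o_P(1)(d^2+k\eps^2)+\mathcal R,\qquad
\mathcal R=2\sum_{l>k}H(v_l)\nabla H(v_l)^T(u_l-v_l).
\end{equation}
The matrix with rows $H(v_l)\nabla H(v_l)^T$ has Frobenius norm $O_P(\Lambda)$, where $\Lambda=\eps^2\sqrt q$. The same holds for $H_0$.

(i) Here $\Lambda=o(\sqrt k\,\eps)$, so $\mathcal R=o_P(\sqrt k\,\eps)d$, and~\eqref{basic} gives the claim.

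(ii) By (i) we may assume $q\ge1$. Now $\Lambda=O(n^{a/2-1})$ and $4/r+a/2<1$. So $\Lambda\to0$, and Lemma~\ref{lem:key} gives
\[
\|M_0\|_F^2=o_P(1)(\Delta_0+k\eps^2)
\]
for all $V$. We transfer this bound to $H(u)=H_0(e^{-K}u)$. Within distance $\|K\|$ of the noise directions, $H_0$ and $\nabla H_0$ are $O_P(\eps)$, and hence so is the Hessian of $H_0^2$. Since $K_{22}=0$, we have $(0,V)K=(VK_{21},0)$. Taylor's formula and~\eqref{exp} give
\begin{align*}
|f-f_0|&\le2\|M_0\|_F\|K\|_F+O_P(\Lambda+\eps)\|K\|_F^2=o_P(1)(\Delta_0+k\eps^2),\\
\|M-M_0\|_F&\le O_P(\eps)\|K\|_F+O_P(\Lambda)\|K\|=o_P(\sqrt k\,\eps).
\end{align*}
Using the first bound at $V$ and at a maximizer of $f_0$ yields $\Delta\ge\Delta_0-o_P(1)(\Delta_0+k\eps^2)$. Therefore $\|M\|_F^2=o_P(1)(\Delta+k\eps^2)$. By~\eqref{geom},
\[
|\mathcal R|\le2\|M(V)\|_F\,d+O_P(\Lambda)d^2=o_P(1)\{\Delta(V)+d^2+k\eps^2\}.
\]
Inserting this in~\eqref{basic} proves the claim.

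(iii) Let $\rho=\eps+\sup_v|H(v)|$, the supremum being over noise directions, so that $\rho=o_P(\tau)$. The thresholded objective at $U_0$ is $\sum_{j\le k}H(e_j)^2+q\tau^2$. For $j\le k$, the inequality $|H(u_j)|<\tau$ forces $t_j\ge c$. Thus
\[
\max\{H(u_j)^2,\tau^2\}\le H(u_j)^2+C\tau^2t_j^2 .
\]
For $l>k$ we have $|H(u_l)|\le|h(u_l)|+o_P(1)t_l+\rho$ and $|h(u_l)|\le Ct_l$. Use $(x+\rho)^2\le(1+\theta)x^2+(1+1/\theta)\rho^2$ with $\theta=2\rho^2/\tau^2=o_P(1)$. Since $(1+1/\theta)\rho^2\le\tau^2$,
\[
\max\{H(u_l)^2,\tau^2\}\le h(u_l)^2+o_P(1)t_l^2+\tau^2 .
\]
Sum these bounds and compare $U$ with $U_0$. By (B2), \eqref{geom} and~\eqref{sig}, $cd^2\le o_P(1)(d^2+k\eps^2)$, as required.

Finally, assume~\eqref{local} in place of (B2), and maximize over the matrices $U\Gamma^*$ with $d(U)\le c_0$. By Lemma~\ref{lem:id}, the inequality in (B2) holds on this set. The set also contains all the comparison matrices used above. So again $d=o_P(\sqrt k\,\eps)$. If $kp=O(n)$, this is $o_P(1)$, and the maximizer is an interior point. \hfill$\square$

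\medskip\noindent{\bf Proof of Proposition~\ref{prop:sharp}}

Let $x=P_n[\psi_1(z_1)w]/\kappa_1$ be the noise part of $L$, and condition on the signal. Then $|x|^2\to_P\varrho\omega_1/\kappa_1^2$. The variable $\hat S_{12}x$ has conditional mean $(q/n)P_n[(z_1-\bar z_1)\psi_1(z_1)]/\kappa_1=o_P(1)$ and conditional variance $O_P(q/n^2)$. The least eigenvalue of $\hat S_{22}$ tends to $(1-\sqrt\varrho)^2$~\cite{Sil}. Hence $\gamma=e_1+L^T$ satisfies
\[
\gamma^T\hat S\gamma\ge1+(1-\sqrt\varrho)^2\varrho\,\omega_1/\kappa_1^2+o_P(1).
\]
As $\|\hat S\|=O_P(1)$, no vector $\hat\gamma=\gamma+o_P(1)$ can satisfy $\hat\gamma^T\hat S\hat\gamma=1$. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:sym}}

Write $\hat\Gamma^s=UR$, with the rows arranged so that $d=d(U)$. By (B3) and~\eqref{pi}, $\sum_j|h(u_j)|\le\sum_j|\nu_j|-cd^2$. So $d=o_P(1)$ by Lemma~\ref{lem:emp}. Then $H_0$ and $h$ have the sign of $\nu_j$ at both $u_j$ and $e_j$, for $j\le k$.

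By~\eqref{lin} and Lemma~\ref{lem:emp}, the tangential gradient of $H_0-h$ is $O_P(n^{-1/2})$ at each row of $U_0$. Let $\Delta_1$ be the amount by which $\sum_{l>k}|H_0(v_l)|$ falls short of its maximum over $V$. The comparison that led to~\eqref{basic}, with the triangle inequality for the noise rows, gives
\[
\Delta_1+cd^2\le O_P(n^{-1/2})d+o_P(1)d^2 .
\]
Hence $\hat\Gamma^s-U_0=O_P(n^{-1/2})$ and $\Delta_1=O_P(1/n)$.

Choose $\theta_l=\pm1$ with $\theta_l\hat h(\hat\gamma_l)=|\hat h(\hat\gamma_l)|$. Then $\hat\Gamma^s$ also maximizes the smooth function $\sum\theta_l\hat h(\gamma_l)$, so
\[
\theta_j\hat\gamma_l^T\nabla\hat h(\hat\gamma_j)=\theta_l\hat\gamma_j^T\nabla\hat h(\hat\gamma_l).
\]
For $j\le k$, $\theta_j$ is the sign of $\nu_j$, and $\theta_j\kappa_j=|\kappa_j|>0$ by~\eqref{local}. For $j,l\le k$, these equations, \eqref{lin} and the whitening constraint give the stated expansion. For $j\le k<l$, the right side equals $\theta_lP_n[g(v_l^Tz)z_j]+o_P(n^{-1/2})$, by~\eqref{pop} and Lemma~\ref{lem:emp}. Centering has no first-order effect here, because $\E g(N)=\E z_j=0$.

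Put $\hat\ell(w)=\sum_{l>k}\theta_lG(v_l^Tz)$, which is a function of $w$ only. Multiplying the equations by $v_l$ and summing over $l>k$ gives
\begin{equation}\label{symexp}
(\hat\gamma_{jl})_{l>k}=\kappa_j^{-1}(\xi_{jl})_{l>k}-|\kappa_j|^{-1}P_n[z_j\nabla\hat\ell(w)]+o_P(n^{-1/2}).
\end{equation}

Let $\mathcal L$ be the set of all functions of the form of $\hat\ell$, as $V$ and the signs vary. It is compact in $L^2$. We have $H_0(v)=P_nG(v^Tz)+o_P(n^{-1/2})$ uniformly over noise directions, and $\hat h(\hat\gamma_l)=H_0(v_l)+O_P(1/n)$. Therefore $\hat\ell$ maximizes $\sqrt nP_n\ell$ over $\mathcal L$ up to $o_P(1)$.

The classes involved are Donsker, as in Lemma~\ref{lem:emp}. So the processes $\sqrt nP_n\ell$ and $\sqrt nP_n[z_j\nabla\ell]$, $j\le k$, and the first $k$ rows of $\sqrt n\,\Xi$ and $\sqrt n(\hat S-I)$ converge jointly to a centered Gaussian limit $(X(\ell),(Y_j(\ell))_{j\le k},\zeta)$. The paths are continuous in the compact parameter $(V,\theta)$ and depend on it only through $\ell$. Hence they are continuous on $\mathcal L$.

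A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has almost surely a unique maximizer~\cite[Lemma 2.6]{KP}. Let $\ell^*$ be that of $X$. By an almost sure representation of the weak convergence, $\sqrt nP_n[z_j\nabla\hat\ell]$ converges to $Y_j(\ell^*)$, jointly with the other terms.

Since $\E z_j=\E\psi_j(z_j)=0$ for $j\le k$, the process $X$ is uncorrelated with $((Y_j),\zeta)$. So $\ell^*$ is independent of them. For each fixed $\ell$,
\[
\E\nabla\ell=0,\qquad \E[\nabla\ell\,w^T]=0,\qquad \E[\nabla\ell\,\nabla\ell^T]=\omega_0I_q .
\]
Thus the $Y_j(\ell)$ are independent $N(0,\omega_0I_q)$ vectors, independent of $\zeta$. This joint law does not depend on $\ell$, so it is also the law at $\ell^*$. The theorem follows from~\eqref{symexp}. \hfill$\square$

\medskip\noindent{\bf Proof of Corollary~\ref{cor:grow}}

Replacing $\hat S_{jl}$ by $P_n[z_jz_l]$ changes $L$ by $O_P(\sqrt{k/n}\,\eps)$ in Frobenius norm. Each off-diagonal $L_{jl}$ is then the sample mean of a function of $(z_j,z_l)$ with variance $ASV_{jl}$, bounded fourth moment, and conditional mean zero given either argument.

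So $nL_{jl}^2$ has mean $ASV_{jl}$ and bounded variance. Two such terms are independent if their index pairs are disjoint. If the pairs share exactly one index, the summands are uncorrelated, and the covariance of the two terms is $O(1/n)$. The sum of all the terms therefore has variance $O(kp+kp^2/n)=o(k^2p^2)$. Together with~\eqref{main}, this proves the first claim.

For fixed $k$, with probability tending to one, $\hat\gamma_j$ is the only row within distance $1/2$ of $\pm e_j$. A rotation of $w$ preserves this event and the law of the data, and it rotates the vector $(\hat\gamma_{jl}-L_{jl})_{l>k}$. On this event the vector is therefore spherically distributed. Its length is $o_P(\sqrt{q/n})$, so each given coordinate is $o_P(n^{-1/2})$. The central limit theorem for $\xi_{jl}$ finishes the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Hyv} A. Hyv\"arinen, ``Fast and robust fixed-point algorithms for independent component analysis,'' \emph{IEEE Trans. Neural Netw.}, vol. 10, pp. 626--634, 1999.
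\bibitem{VNO15} J. Virta, K. Nordhausen and H. Oja, ``Joint use of third and fourth cumulants in independent component analysis,'' arXiv:1505.02613, 2015.
\bibitem{MNOTV} J. Miettinen, K. Nordhausen, H. Oja, S. Taskinen and J. Virta, ``The squared symmetric FastICA estimator,'' arXiv:1512.05534, 2015.
\bibitem{Wei} T. Wei, ``A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm,'' arXiv:1408.0145, 2014.
\bibitem{VNO16} J. Virta, K. Nordhausen and H. Oja, ``Projection pursuit for non-Gaussian independent components,'' arXiv:1612.05445, 2016.
\bibitem{RMR} B. B. Risk, D. S. Matteson and D. Ruppert, ``Linear non-Gaussian component analysis via maximum likelihood,'' arXiv:1511.01609.
\bibitem{AY} A. Auddy and M. Yuan, ``Large dimensional independent component analysis: Statistical optimality and computational tractability,'' arXiv:2303.18156, 2023.
\bibitem{Huber} P. J. Huber, ``Projection pursuit,'' \emph{Ann. Statist.}, vol. 13, pp. 435--475, 1985.
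\bibitem{Palmer} J. A. Palmer, K. Kreutz-Delgado and S. Makeig, ``Strong sub- and super-Gaussianity,'' in \emph{Latent Variable Analysis and Signal Separation}, Springer, 2010.
\bibitem{Ver} R. Vershynin, ``Spectral norm of products of random and deterministic matrices,'' \emph{Probab. Theory Related Fields}, vol. 150, pp. 471--509, 2011.
\bibitem{Mau} A. Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{Algorithmic Learning Theory}, Springer, 2016.
\bibitem{Dir} S. Dirksen, ``Tail bounds via generic chaining,'' \emph{Electron. J. Probab.}, vol. 20, no. 53, 2015.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Sil} J. W. Silverstein, ``The smallest eigenvalue of a large dimensional Wishart matrix,'' \emph{Ann. Probab.}, vol. 13, pp. 1364--1368, 1985.
\bibitem{KP} J. Kim and D. Pollard, ``Cube root asymptotics,'' \emph{Ann. Statist.}, vol. 18, pp. 191--219, 1990.
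\end{thebibliography}
\end{document}
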